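\documentclass[a4paper,USenglish]{lipics-v2021}
\usepackage{tikz}
\usetikzlibrary{automata}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\pone}{\mathcal{P}_1}
\newcommand{\ptwo}{\mathcal{P}_2}
\newcommand{\DTW}{\mathsf{DTW}}
\newcommand{\TW}{\mathsf{TW}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\test}{\mathsf{Test}}
\newcommand{\safe}{\mathsf{safe}}
\newcommand{\inp}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\loc}[1]{\langle #1\rangle}

\title{A Single Clock by the Window: One-Clock Timed Games with Window Parity Objectives}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{One-Clock Timed Games with Window Parity Objectives}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Timed and hybrid models}
\keywords{window objectives, timed games, one clock, NP-completeness}
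\nolinenumbers
\hideLIPIcs

\begin{document}
\maketitle

\begin{abstract}
A \emph{window parity} objective adds a deadline to a parity condition. Main, Randour and Sproston showed that timed games with such objectives are \textsf{EXPTIME}-complete, like timed parity games. Their algorithm gives each objective a clock of its own. We ask what this extra clock costs when the game has only one clock to begin with.

With constants and window sizes written in binary, we prove that deciding whether the controller wins a one-clock timed game with one window parity objective is \textsf{NP}-complete, for both the direct and the prefix-independent variant. With one clock, window parity is therefore harder than parity unless $\mathsf{NP}=\mathsf{coNP}$. A second objective, like a second clock, makes the problem \textsf{EXPTIME}-complete. This settles the complexity for every fixed positive number of clocks and of objectives. For one clock and one objective, we also give a fully polynomial-time approximation scheme for the least winning window size.
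\end{abstract}

\section{Introduction}

\subparagraph{Timed games and their clocks.}
Timed automata~\cite{AD94} describe real-time systems by means of clocks that are tested and reset along edges. In a timed game, a controller and its environment compete to choose the delays and the edges, and the controller may not win by blocking time~\cite{AFHMS03}. The cost of solving these games depends sharply on the number of clocks. With one clock, it is enough to locate that clock among the constants of the model~\cite{LMS04}, and even time-optimal reachability games are solvable in polynomial time~\cite{HIM13}. With two clocks, reachability games are \textsf{EXPTIME}-complete~\cite{JT07}.

\subparagraph{Window parity objectives.}
A parity condition lets an odd priority wait arbitrarily long for a smaller even one. The window mechanism~\cite{CDRR15,BHR16} bounds this wait. Main, Randour and Sproston~\cite{MRS21} brought it to dense time. Their \emph{direct} objective asks that every point of a play start a fragment that lasts less than $\lambda$ time units and whose least priority is even. Their \emph{prefix-independent} objective asks this from some point on. They solve both in exponential time by adding a clock that measures the age of the pending window. They conclude that time bounds can be added to timed parity games at no cost in complexity.

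\subparagraph{The price of the window clock.}
This conclusion concerns games with arbitrarily many clocks, where one more clock goes unnoticed. Applied to a one-clock game, the construction crosses the line between one and two clocks. Yet the new clock is a weak one. It is compared with a single constant, and the controller always prefers it to be small. Does a one-clock game with a window behave like a game with one clock, or like a game with two? The results of~\cite{MRS21} leave the answer anywhere between \textsf{P} and \textsf{EXPTIME}, since their lower bound comes from safety games, which are easy with one clock.

\subparagraph{Contributions.}
We show that it behaves like neither, under standard complexity assumptions. We use the game semantics of~\cite{AFHMS03,MRS21} without restriction, so strict guards and time-convergent plays are allowed. Constants and window sizes are written in binary. All results hold for both variants of the objective.
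\begin{enumerate}[(a)]
\item With one clock and one objective, deciding whether the controller wins is \textsf{NP}-complete. With one clock and two objectives, it is \textsf{EXPTIME}-complete. Two priorities suffice for both lower bounds. Every other fixed positive number of clocks and objectives also gives an \textsf{EXPTIME}-complete problem (Theorem~\ref{thm:complexity}).
\item With one clock and one objective, the least winning window size can be approximated within a factor $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$ (Theorem~\ref{thm:approximation}).
\end{enumerate}

The upper bounds come from two monotonicity properties. A younger window is always better for the controller. Between two consecutive constants, so is a \emph{larger} clock value. It follows that the winning region is cut out by polynomially many lines (Lemma~\ref{lem:shape}). Such a set can be guessed and then checked one time unit at a time (Lemmas~\ref{lem:local} and~\ref{lem:check}). The same tools show how far the constants can be rounded and truncated (Lemma~\ref{lem:constants}).

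The lower bounds come from the observation that one clock and one window can \emph{add}. The controller picks an instant. The environment then either resets the clock and keeps the window, or renews the window and keeps the clock. The first threat bounds the instant from above and the second from below. So the controller survives both only if the age of the window is below a \emph{sum} of two thresholds (Figure~\ref{fig:sum}). With sums, minima and maxima, we encode satisfiability.

\subparagraph{Comparison.}
On finite graphs, one window parity objective can be solved in polynomial time, which was a main reason to introduce it as an alternative to parity~\cite{BHR16}. A single clock reverses the comparison. One-clock timed parity games reduce in polynomial time to parity games on graphs (Proposition~\ref{prop:parity}). These lie in $\mathsf{NP}\cap\mathsf{coNP}$~\cite{Jur98} and are solvable in quasi-polynomial time~\cite{CJKLS17}. Recent preprints give polynomial algorithms (see~\cite{Com26} and its references), but we do not rely on them. Our lower bounds need binary numbers: for fixed numbers of clocks and objectives, the algorithm of~\cite{MRS21} is polynomial when numbers are unary.

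\subparagraph{Outline.}
Section~\ref{sec:prelim} recalls timed games. Section~\ref{sec:windows} recalls window objectives and reduces both variants to one kind of auxiliary game. Section~\ref{sec:regions} studies the winning regions of these games. Section~\ref{sec:complexity} gives the algorithms and the lower bounds.

\subparagraph{Related work.}
The closest works are~\cite{MRS21} and its sequel~\cite{MRS22}, in which the window size is existentially quantified. Our window monitor is that of~\cite{MRS21}. Our treatment of the prefix-independent variant follows the iterative scheme of~\cite{CDRR15,MRS22}. The folding of two functions by alternating minima and maxima in Lemma~\ref{lem:circuit} is adapted from the work of Fearnley, Ibsen-Jensen and Savani on one-clock priced timed games~\cite{FIS20}. There, different slopes are supplied by prices. Our games have no prices and get them from the sum gadget. Monotone equations with minima, maxima and sums are studied in static analysis~\cite{GS07}, and related fixed-point problems are known to be \textsf{NP}-hard~\cite{BKNV11}. Our \textsf{EXPTIME} lower bounds start from countdown games~\cite{JSL08}, as do those for two-clock games~\cite{JT07} and for games with countdown timers~\cite{HD23}.

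\section{Preliminaries}\label{sec:prelim}

\subparagraph*{Timed games.}
A \emph{timed game} $\game$ has a finite set $L$ of locations, an initial location $\ell_\init$, finitely many clocks, an invariant for each location, and finitely many edges. An edge has a source, a guard, an action, a set of clocks to reset, and a target. Guards and invariants are conjunctions of comparisons of a clock with a natural number. Each action belongs to the controller $\pone$ or to the environment $\ptwo$. Edges with the same source and action have disjoint guards. The model of~\cite{MRS21} also carries a clock that records the total time. We sum delays instead, and we count only the clocks that occur in guards or invariants.

A \emph{state} is a location with a clock valuation that satisfies its invariant. The initial state is $\ell_\init$ with all clocks at $0$. A \emph{move} $(d,a)$ lets $d\in\IR_{\geq0}$ time units pass within the invariant and then takes an edge labeled $a$ whose guard holds, provided the result is a state. Both players also have \emph{delay moves} $(d,\bot)$, which take no edge. Invariants are convex, so if $(d,a)$ is enabled then so is $(d',\bot)$ for all $d'\leq d$.

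\subparagraph*{Plays and winning strategies.}
In each \emph{step}, $\pone$ proposes an enabled move $(d,a)$. Then $\ptwo$ either \emph{accepts} it, or \emph{overrides} it with an enabled move of its own of delay at most $d$. A \emph{play} is an infinite sequence of steps. It is \emph{divergent} if the sum of its delays is infinite. It is \emph{live} if it is divergent or has finitely many accepted steps. A \emph{strategy} of $\pone$ maps finite sequences of steps to proposals, and its \emph{outcomes} are the plays that follow it. A strategy \emph{wins} an objective if all its outcomes are live and all its divergent outcomes satisfy the objective. Our objectives depend only on the states and delays of a play. The \emph{realizability problem} asks whether $\pone$ wins from the initial state.

\begin{remark}
In~\cite{AFHMS03,MRS21}, the players move simultaneously, the shorter delay prevails, and ties are broken nondeterministically. Player $\pone$ is \emph{responsible} for a step if its delay is not the longer one and its move leads to the state reached. In a convergent play, it must be responsible only finitely often. The two formulations have the same winning states. To use one of our strategies in the simultaneous game, read a step as accepted exactly when $\pone$ is responsible for it. Conversely, read an acceptance of $(d,a)$ as $\ptwo$ playing $(d,\bot)$ and losing the tie, and an override as $\ptwo$'s move prevailing. Then $\pone$ is responsible for every accepted step.
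\end{remark}

\subparagraph*{Cells and regions.}
The \emph{cells} of a finite set $A\subseteq\IR$ are its points and the maximal open intervals of its complement. We write $s\equiv_A t$ if $s$ and $t$ lie in the same cell. Two tuples of non-negative reals lie in the same \emph{region} if their coordinates, and the differences of their coordinates, compare in the same way with every integer. We do not merge regions above the largest constant.

\subparagraph*{One-clock games.}
In a one-clock game, we call the clock $x$ and write states as $(\ell,x)$. Let $A_0=\{c_0,\dots,c_m\}$, with $0=c_0<\dots<c_m$, consist of $0$ and the constants of the game. The intervals $(c_{j-1},c_j)$ are the \emph{segments}. A \emph{piece} is a set of states $\{\ell\}\times J$ with $J$ a cell of $A_0$. The initial state forms a piece by itself.

A \emph{rescaling} $\game'$ of $\game$ replaces $c_1,\dots,c_m$ by integers $0<c_1'<\dots<c_m'$. We identify corresponding pieces of the two games. Let $h$ be an increasing bijection of $\IR_{\geq0}$ with finitely many affine parts and with $h(c_j)=c_j'$ for all $j$. Send the state $(\ell,x)$ to $(\ell,h(x))$, and the move $(d,a)$ from this state to $(h(x+d)-h(x),a)$. This is an isomorphism from $\game$ to $\game'$, which we call \emph{transport by $h$}. It preserves pieces, the order of competing delays, and accepted steps. It multiplies each delay by a factor between the least and the greatest slope of $h$, so it also preserves divergence.

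\section{Window objectives}\label{sec:windows}

\subsection{Definitions}

Fix a priority function $p\colon L\to\{0,\dots,D-1\}$, where $D\leq|L|$, and an integer window size $\lambda\geq1$. Consider a play with locations $\ell_0\ell_1\ldots$. The window opened at position $i$ is \emph{good} if there is $j\geq i$ such that $\min_{i\leq k\leq j}p(\ell_k)$ is even and less than $\lambda$ time units pass between positions $i$ and $j$. The \emph{direct timed window objective} $\DTW(p,\lambda)$ requires all windows to be good. The \emph{timed window objective} $\TW(p,\lambda)$ requires all but finitely many to be good. It is shown in~\cite{MRS21} that windows opened in the middle of a delay need not be considered. With $k$ priority functions and window sizes, called \emph{dimensions}, we take the conjunction of the $k$ direct objectives or of the $k$ prefix-independent ones.

\subparagraph{The monitor.}
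As in~\cite{MRS21}, we follow one window at a time. A \emph{mode} is a pair $\mu=(\ell,q)$ in which $q=p(\ell)$, or $q$ is odd and $q<p(\ell)$. It is even or odd according to $q$. Let $N\leq|L|\cdot D$ be the number of modes. The monitor holds a mode and an \emph{age} $z\geq0$, which is $0$ in even modes. It starts \emph{fresh}, in mode $(\ell,p(\ell))$ with age $0$. After a step of delay $d$ that ends in location $\ell'$, it is updated as follows.
\begin{itemize}
\item From an even mode, it becomes fresh at $\ell'$.
\item From an odd mode $(\ell,q)$, it moves to $(\ell',\min\{q,p(\ell')\})$. The age becomes $z+d$ if this mode is odd. Otherwise it becomes $0$, and we say that the window \emph{closes}.
\end{itemize}
A step is \emph{late} if it starts in an odd mode and $z+d\geq\lambda$. With several dimensions, we run one monitor for each, and a step is late if it is late for one of them.

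\begin{lemma}\label{lem:monitor}
Start the monitors fresh. A finite sequence of steps that contains a late step lasts at least one time unit and opens a window that is not good in any continuation. Moreover, $\pone$ wins the direct objective if and only if it has a strategy whose outcomes are live and have no late step.
\end{lemma}
\begin{proof}
The window monitored at a late step has had an odd minimum so far, and all later positions are at least $\lambda$ time units after its opening. This gives the first claim.

In a divergent play without late steps, each monitored window closes in time. It closes on an even priority that is minimal in it, so the windows opened in the meantime are good too (this is the inductive property of~\cite{MRS21}). Windows opened in even modes are good at once. Conversely, suppose that a winning strategy allows a late step. Let $\ptwo$ accept every proposal from then on. The outcome is live, hence divergent, and it violates the objective.
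\end{proof}

\subsection{Comparison with parity objectives}

For one clock, the values of the constants are irrelevant to parity. They are also irrelevant to the \emph{bounded} window objectives of~\cite{MRS22}, which a play satisfies if it lies in $\DTW(p,\lambda)$, respectively $\TW(p,\lambda)$, for some $\lambda$.

\begin{proposition}\label{prop:parity}
One-clock timed games with a parity objective reduce in polynomial time to parity games on graphs. One-clock timed games with one bounded window objective are solvable in polynomial time.
\end{proposition}
\begin{proof}
Transport to the rescaling $c_j'=j$ preserves locations and changes durations by a bounded factor, so it preserves these objectives. The rescaled game has a region abstraction of polynomial size. A timed parity game reduces to a parity game on a graph~\cite{CHP11}, and a game with one bounded window objective can be solved~\cite{MRS22}, in time polynomial in the size of the region abstraction and the number of priorities.
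\end{proof}

\subsection{Properties of window objectives}\label{sec:properties}

From here to the end of Section~\ref{sec:algorithms}, there is one clock and one dimension. A \emph{configuration} $(\mu,x,z)$ is a state together with a value of the monitor.

\subparagraph{Mirroring.}
Let $\varphi$ be an increasing bijection of $\IR_{\geq0}$ such that $x+t\equiv_{A_0}x'+\varphi(t)$ for all $t\geq0$. Consider plays from $(\ell,x)$ and from $(\ell,x')$, up to and including the first reset. Match a move of the first play that runs from instant $t$ to $t+d$ with the move of the second that has the same action and runs from $\varphi(t)$ to $\varphi(t+d)$. One is enabled exactly when the other is, and the order of delays is preserved. So a strategy $\sigma$ from $(\ell,x)$ yields a strategy from $(\ell,x')$. Each of its outcomes matches an outcome of $\sigma$ with the same pieces and the same accepted steps. If no reset occurs, either both plays diverge or neither does. We call this \emph{mirroring $\sigma$ by $\varphi$}. After a reset the two states coincide, and $\sigma$ can be copied.

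\subparagraph{Target games.}
Let $X$ be a union of pieces. The \emph{target game} for $X$ starts from a configuration. Player $\pone$ wins a play in two cases:
\begin{itemize}
\item the play visits $X$, and no step before the one that first enters $X$ is late;
\item the play never visits $X$, is live, and has no late step.
\end{itemize}
Let $W(X)$ be the set of configurations from which $\pone$ has a strategy that wins all its outcomes. Such a strategy stays in $W(X)$ until $X$ is reached. A piece is \emph{supported} by $X$ if one of its states, with a fresh monitor, lies in $W(X)$.

\begin{lemma}\label{lem:monotone}
The set $W=W(X)$ has the following properties.
\begin{enumerate}[(i)]
\item If $(\mu,x,z)\in W$ and $0\leq z'\leq z$, then $(\mu,x,z')\in W$. A configuration with $z\geq\lambda$ is in $W$ exactly when its state is in $X$.
\item If $(\mu,x,z)\in W$, then $(\mu,x',z)\in W$ whenever $x<x'$ lie in the same segment, and whenever $x,x'>c_m$.
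\item For each mode, $W$ is a union of regions of $(x,z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The same strategy works for a smaller age. If $z\geq\lambda$ outside $X$, then $\ptwo$ overrides with $(0,\bot)$, which is late.

(ii) Let $c$ be the upper end of the segment. Let $\varphi$ map $[0,c-x]$ linearly onto $[0,c-x']$ and have slope $1$ afterwards. If $x,x'>c_m$, let $\varphi$ be the identity. Mirror a winning strategy by $\varphi$, and copy it after the first reset. No delay gets longer, so no age gets larger.

(iii) If $(x,z)$ and $(x',z')$ lie in the same region, there is an increasing bijection $\varphi$ of $\IR$ with $\varphi(0)=0$, $\varphi(-x)=-x'$, $\varphi(-z)=-z'$ and $\varphi(t+1)=\varphi(t)+1$. It preserves every comparison between an integer and a difference of two instants. The clock and the age are such differences. So mirroring by $\varphi$ can continue through resets for the whole play, and it preserves late steps.
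\end{proof}

Both variants of the objective are determined by the notion of support.

\begin{lemma}\label{lem:chain}
Player $\pone$ wins $\DTW(p,\lambda)$ if and only if the initial piece is supported by $\varnothing$. It wins $\TW(p,\lambda)$ if and only if there are distinct pieces $P_1,\dots,P_r$ such that $P_r$ is the initial piece and each $P_i$ is supported by $P_1\cup\dots\cup P_{i-1}$.
\end{lemma}
\begin{proof}
The first claim is Lemma~\ref{lem:monitor}. Let $Y$ be the set of states from which $\pone$ wins $\TW(p,\lambda)$. Between two states of one piece, we can mirror by a map that eventually has slope $1$, and copy after the first reset. This changes only finitely many delays of a divergent play. Hence $Y$ is a union of pieces.

Suppose $X\subseteq Y$ supports a piece $P$. From some state of $P$, player $\pone$ wins $\TW(p,\lambda)$ by playing the target game and switching to a winning strategy if $X$ is reached. So $P\subseteq Y$. By induction, every piece of a sequence as in the statement lies in $Y$.

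Conversely, start from $\varnothing$ and add supported pieces one at a time, until we obtain a set $X$ that supports no piece outside itself. We show that $Y\subseteq X$. Suppose that $\sigma$ wins $\TW(p,\lambda)$ from a state outside $X$. The outcomes of $\sigma$ are live, but $\sigma$ does not win the target game from the fresh configuration. So some outcome has a late step that ends outside $X$. What remains of $\sigma$ after this step still wins $\TW(p,\lambda)$, and we repeat the argument with a fresh monitor. By Lemma~\ref{lem:monitor}, this builds a divergent outcome of $\sigma$ with infinitely many windows that are not good, a contradiction.
\end{proof}

\section{Winning regions}\label{sec:regions}

Fix a union of pieces $X$ and write $W=W(X)$. We show that $W$ has a short description, that it is characterized by a local condition, and that it changes little when the constants change.

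\subsection{Describing the winning region}

A \emph{description} consists of finite sets of natural numbers $A\supseteq A_0$ and $B\supseteq\{0,\lambda\}$, and a table. Write $A-B=\{a-b\mid a\in A,\,b\in B\}$. The table says whether a configuration $(\mu,x,z)$ belongs to the described set, given $\mu$ and the cells of $x$ in $A$, of $z$ in $B$, and of $x-z$ in $A-B$. Its size is polynomial in $N$, $|A|$ and $|B|$.

\begin{lemma}\label{lem:shape}
The set $W$ has a description in which $A\subseteq[0,c_m]$ has at most $N$ points in each segment, and $B\subseteq[0,\lambda]$ has at most $N+2$ points.
\end{lemma}
\begin{proof}
We first treat configurations with $z=0$ or $x=0$, using Lemma~\ref{lem:monotone}. For a mode $\mu$ and a segment $J$, the set $\{x\in J\mid(\mu,x,0)\in W\}$ is upward closed in $J$. If it is non-empty, its infimum is an integer. Let $A$ consist of $A_0$ and these infima. For an odd mode $\mu$, the set
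\[Z_\mu=\{z\mid(\mu,0,z)\in W\}\]
is downward closed. It is empty, or it is $\IR_{\geq0}$, or it has an integer supremum $\theta_\mu\leq\lambda$. Let $B$ consist of $0$, $\lambda$ and these suprema. Then
\begin{equation}\label{eq:axes}
\begin{aligned}
x\equiv_A x'&\implies\big((\mu,x,0)\in W\iff(\mu,x',0)\in W\big),\\
z\equiv_B z'&\implies\big((\mu,0,z)\in W\iff(\mu,0,z')\in W\big).
\end{aligned}
\end{equation}
This settles even modes.

Now let $\mu$ be odd and $(\mu,x,z)\in W$. Suppose that $x\equiv_A x'$, $z\equiv_B z'$ and $x-z\equiv_{A-B}x'-z'$. The instants $0$, $a-x$ and $b-z$, for $a\in A$ and $b\in B$, are then ordered in the same way as $0$, $a-x'$ and $b-z'$. So there is an increasing bijection $\varphi$ of $\IR_{\geq0}$ with
\[x+t\equiv_A x'+\varphi(t)\quad\text{and}\quad z+t\equiv_B z'+\varphi(t)\quad\text{for all }t\geq0.\]
From $(\mu,x',z')$, mirror a winning strategy by $\varphi$ until the first step that enters $X$, resets the clock, or closes the window. Since $\lambda\in B$, the two plays have the same late steps up to and including this step. If there is no such step, or if it enters $X$, the mirrored play is won. Otherwise the original play is now in $W$, with clock or age equal to $0$. By~\eqref{eq:axes}, the mirrored play is in $W$ too, and $\pone$ switches to a winning strategy. Hence $(\mu,x',z')\in W$.
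\end{proof}

\subsection{A local characterization}

Let $V$ be a set of configurations. The \emph{unit game} for $V$ starts from a configuration of $V$. It has an extra clock $\tau$ that starts at $0$, and $\pone$ may only propose delays of at most $1-\tau$. As soon as the state is in $X$, player $\pone$ wins. Otherwise, it loses if a step is late or ends outside $V$. Failing that, it wins when $\tau=1$. If the game never stops, $\pone$ wins exactly when finitely many steps are accepted. We call $V$ \emph{self-sustaining} if $\pone$ wins the unit game from every configuration of $V$.

\begin{lemma}\label{lem:local}
The set $W$ is self-sustaining and contains every self-sustaining set.
\end{lemma}
\begin{proof}
Take a winning strategy $\sigma$ of the target game, and replace each proposal of delay more than $1-\tau$ by $(1-\tau,\bot)$. If such a proposal is accepted, the unit game stops, and we regard the step as an override of $\sigma$ by $\ptwo$. Every play of the unit game then follows $\sigma$. So it stays in $W$ and has no late step, except possibly one that enters $X$. If it never stops, it is convergent and has finitely many accepted steps.

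If $V$ is self-sustaining, $\pone$ plays one unit game after another. Suppose $X$ is never reached. Either infinitely many unit games are completed and the play diverges, or the last one has finitely many accepted steps. In all cases $\pone$ wins the target game.
\end{proof}

\subsection{Changing the constants}

This subsection is needed only for the approximation scheme. Let $\game'$ be a rescaling of $\game$. We write $(\game,\lambda)\preceq(\game',\lambda')$ if, for every $X$, each piece supported by $X$ in $\game$ with size $\lambda$ is supported by $X$ in $\game'$ with size $\lambda'$. By Lemma~\ref{lem:chain}, a win for $\pone$ in the first instance then gives a win in the second, for either variant. Item~(d) below is a one-clock form of a bound in~\cite{MRS22}.

\begin{lemma}\label{lem:constants}
Let $\game'$ be a rescaling of $\game$.
\begin{enumerate}[(a)]
\item If no segment is longer in $\game'$ than in $\game$, then $(\game,\lambda)\preceq(\game',\lambda)$.
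\item If each segment is lengthened by an amount in $[0,\delta]$, with $\delta\in\IN$, then $(\game,\lambda)\preceq(\game',\lambda+(N+1)m\delta)$.
\item If $\game'$ only lengthens one segment, whose length in $\game$ is at least $(N+1)(2\lambda+3)$, then $(\game,\lambda)\preceq(\game',\lambda)$.
\item We have $(\game,\lambda)\preceq(\game,\Lambda)$ for $\Lambda=N(2c_m+2)+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $X$, and let $W=W(X)$ be computed in $\game$ with size $\lambda$. In (b) and (d), we start from a fresh configuration in $W$, and $\pone$ plays according to a \emph{virtual age}. This is updated like the true age, except that $\pone$ occasionally raises it. A \emph{stretch} is a maximal sequence of consecutive configurations in odd modes before $X$ is reached. Neither age decreases during a stretch.

\textbf{Item (a).} Transport by a map with slopes at most $1$ makes no delay longer.

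\textbf{Item (b).} We may assume $m\geq1$. Call a reset \emph{high} if $x>1/2$ when it occurs. In $\game$, player $\pone$ follows a winning strategy for the virtual configuration. Whenever a high reset leads to an odd mode $\mu$ outside $X$, the virtual age lies in $Z_\mu$. Then $\pone$ raises it to $\theta_\mu-1/4$, if it is below this value, and switches to a winning strategy for the resulting configuration, which is still in $W$. A high reset comes more than $1/2$ time unit after the previous reset. So plays with infinitely many switches diverge, and the strategy wins the target game.

Within a stretch, no two switches occur in the same mode. Indeed, after a switch in mode $\mu$, the virtual age exceeds $\theta_\mu$ by the time of the next high reset. So a stretch contains at most $N$ switches.

Transport this strategy by the map $h$ that is the identity on $[0,1/2]$, is affine on $[1/2,c_1]$ and on the other segments, and has slope $1$ beyond $c_m$. The function $h(x)-x$ is non-decreasing and takes values in $[0,m\delta]$. Consider a step that starts in a stretch and does not enter $X$. Take all steps from the start of the stretch up to this one, and cut this sequence after each reset. Transport lengthens each part by at most $m\delta$. It does not lengthen a part that ends with a reset that is not high. So only the last part and at most $N$ others are lengthened. The total duration was less than $\lambda$, and it is now less than $\lambda+(N+1)m\delta$.

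\textbf{Item (c).} Take $A$ and $B$ from Lemma~\ref{lem:shape}. The segment contains at most $N$ points of $A$. So there is an integer $y$ such that $[y-\lambda,y+\lambda+1]$ lies in the segment and avoids $A$. Then $[y-\lambda,y+1]$ avoids $A-B$. Hence membership of $(\mu,x,z)$ in $W$ does not depend on $x$ for $x\in[y,y+1]$. This follows from the description if $z<\lambda$, and from Lemma~\ref{lem:monotone}(i) otherwise.

Let $e$ be the added length. Define $\rho(x')=x'$ for $x'\leq y$, $\rho(x')=y$ for $y\leq x'\leq y+e$, and $\rho(x')=x'-e$ for $x'\geq y+e$. The map $\rho$ sends each piece of $\game'$ onto the corresponding piece of $\game$. Let $V'=\{(\mu,x',z)\mid(\mu,\rho(x'),z)\in W\}$. For $t\in[0,1]$, the values $\rho(x'+t)$ and $\rho(x')+t$ are equal or both lie in $[y,y+1]$. Also $\rho(t)=t$, which covers the clock values after a reset. So the unit game for $V'$ in $\game'$ from $(\mu,x',z)$ has the same moves and the same winner on every play as the unit game for $W$ in $\game$ from $(\mu,\rho(x'),z)$. By Lemma~\ref{lem:local}, $V'$ is self-sustaining, hence winning in $\game'$.

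\textbf{Item (d).} Let $J$ range over the $2c_m+2$ non-negative cells of $\{0,1,\dots,c_m\}$. For an odd mode $\mu$ and a cell $J$ outside $X$, let $\theta_{\mu,J}$ be the largest integer such that $(\mu,x,\theta_{\mu,J})\in W$ for some $x\in J$, if there is one. By Lemma~\ref{lem:monotone}, this holds for all $x\in J$, and $(\mu,x,z)\in W$ with $x\in J$ implies $z<\theta_{\mu,J}+1$.

Player $\pone$ plays successive unit games for $W$ on the virtual configuration. When one ends in an odd mode $\mu$ with $x\in J$, it raises the virtual age to $\theta_{\mu,J}$ if it is below this value. One time unit later in the same stretch, the virtual age is at least $\theta_{\mu,J}+1$. So no other unit game of this stretch ends at $(\mu,J)$. Thus at most $N(2c_m+2)$ unit games end in a stretch, and no step that stays outside $X$ is late for the size $\Lambda$. Plays that avoid $X$ are live as in Lemma~\ref{lem:local}.
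\end{proof}

\section{Algorithms and complexity}\label{sec:complexity}

\subsection{Algorithms}\label{sec:algorithms}

\subparagraph{Realizability.}
A described set may contain exponentially many regions, but they give rise to only polynomially many different unit games.

\begin{lemma}\label{lem:check}
Given $X$ and a description of a set $V$, one can decide in polynomial time whether $V$ is self-sustaining.
\end{lemma}
\begin{proof}
Let $\Theta$ be the set of integers at distance at most $2$ from $(A-B)\cup(B-A)$. The latter set is symmetric and contains $A$ and $B$. Write the starting configuration as $(\mu,i+f,j+g)$, with $i,j\in\IN$ and $f,g\in[0,1)$. Throughout the unit game, we have $x=e_x+r_x$ and $z=e_z+r_z$, where $e_x\in\{i,0\}$, $e_z\in\{j,0\}$ and $r_x,r_z\in[0,2)$. Which alternatives hold, and the values of $r_x$ and $r_z$, are determined by $\mu$, $f$, $g$ and the moves played.

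All tests in the unit game concern guards, invariants, $X$, lateness or $V$. Each compares $x$ with a point of $A$, or $z$ with a point of $B$, or $x-z$ with a point of $A-B$. So it compares $e+r$ with such a point, where $e\in\{0,i,j,-j,i-j\}$ and $|r|<2$. Its result depends on $e$ only through the cell of $e$ in $\Theta$. Hence the unit game is unchanged if we replace $(i,j)$ by a pair $(i',j')$ with
\[i\equiv_\Theta i',\qquad j\equiv_\Theta j',\qquad i-j\equiv_\Theta i'-j'.\]
There are $\mathcal{O}(|\Theta|^3)$ classes of pairs. Each is defined by integer bounds on $i$, $j$ and $i-j$, so we can compute a representative of each non-empty class.

Consider a representative, a mode, and one of the six regions of $(f,g)$ in $[0,1)^2$. If they give configurations of $V$, we solve the unit game on the regions of $(x,z,\tau)$. Player $\pone$ chooses an action or $\bot$, and the region in which its delay ends. Player $\ptwo$ accepts, or chooses its own action or $\bot$ and a region that is reached no later. Region equivalence is a bisimulation for these choices~\cite{AD94,AFHMS03}, and it respects all tests. The winning condition of the unit game does not mention divergence, so the finite game has the same winner. Each of $x$, $z$ and $\tau$ is confined to a bounded number of unit intervals, so only $\mathcal{O}(N)$ pairs of a mode and a region are reachable. We obtain a co-B\"uchi game of polynomial size, which is solved in polynomial time.
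\end{proof}

\begin{lemma}\label{lem:np}
With one clock and one dimension, realizability of the (direct) timed window objective is in \textsf{NP}.
\end{lemma}
\begin{proof}
Guess pieces $P_1,\dots,P_r$ as in Lemma~\ref{lem:chain}, with $r=1$ for the direct objective. For each $i$, guess a description of a set $V_i$ within the bounds of Lemma~\ref{lem:shape}. Check that $V_i$ contains a fresh configuration over $P_i$, and that it is self-sustaining for $X=P_1\cup\dots\cup P_{i-1}$. This takes polynomial time by Lemma~\ref{lem:check}. If the checks succeed, each $P_i$ is supported, by Lemma~\ref{lem:local}. If $\pone$ wins, the guess $V_i=W(X)$ succeeds, by Lemmas~\ref{lem:shape} and~\ref{lem:local}.
\end{proof}

\subparagraph{Approximation.}
For one clock and one dimension, the algorithm of~\cite{MRS21} runs in time polynomial in the size of the game, $c_m$ and $\lambda$. We use Lemma~\ref{lem:constants} to make these two numbers small.

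\begin{lemma}\label{lem:gap}
Consider one clock, one dimension, and either variant of the objective. Given $\lambda$ and a rational $\varepsilon\in(0,1]$, one can correctly conclude that $\pone$ loses with size $\lambda$, or that it wins with size $\lfloor(1+\varepsilon)\lambda\rfloor$, in time polynomial in the input size and $1/\varepsilon$.
\end{lemma}
\begin{proof}
Let $K=(N+1)m+1$. If $\varepsilon\lambda<K$, let $\delta=1$ and $(\game_1,\lambda_1)=(\game,\lambda)$. Otherwise, let $\delta=\lfloor\varepsilon\lambda/K\rfloor$. Obtain $\game_1$ by rounding the length of each segment up to a multiple of $\delta$, and $\lambda_1$ by rounding $\lambda+(N+1)m\delta$ up to a multiple of $\delta$. In both cases, $\lambda_1\leq(1+\varepsilon)\lambda$ and $\lambda_1/\delta\leq4K/\varepsilon$. If $\pone$ wins $(\game,\lambda)$, it wins $(\game_1,\lambda_1)$, by Lemma~\ref{lem:constants}(b). If it wins $(\game_1,\lambda_1)$, it wins $(\game,\lambda_1)$, by Lemma~\ref{lem:constants}(a). So it suffices to solve $(\game_1,\lambda_1)$.

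Divide all constants and $\lambda_1$ by $\delta$. This gives an equivalent instance with integer data and window size $\lambda_2\leq4K/\varepsilon$. Then shorten each segment longer than $(N+1)(2\lambda_2+3)$ to exactly that length. By Lemma~\ref{lem:constants}(a) and~(c), applied to one segment at a time, the winner does not change. All numbers are now polynomial in the size of $\game$ and $1/\varepsilon$, and we run the algorithm of~\cite{MRS21}.
\end{proof}

\subsection{Lower bounds}

All games in this subsection have priorities in $\{0,1\}$. The age in a dimension is then the time spent in locations of priority $1$ since the last location of priority $0$, or since the start. We say that $\pone$ \emph{survives} from a configuration if it has a strategy whose outcomes are live and have no late step. By Lemma~\ref{lem:monitor}, surviving from the start is the same as winning the direct objective. It is enough to treat this variant.

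\begin{lemma}\label{lem:restart}
From a game $\game$ with priorities in $\{0,1\}$ and at least one clock, one can build in polynomial time a game $\game'$ with the same clocks, dimensions, window sizes and range of priorities, such that $\pone$ wins the prefix-independent objective in $\game'$ if and only if it wins the direct objective in $\game$.
\end{lemma}
\begin{proof}
Add a new initial location $\iota$, with invariant $x\leq1$ and priority $0$ in all dimensions. Give $\pone$ an edge from $\iota$ to $\ell_\init$ with guard $x=1$. Give $\ptwo$ a \emph{restart} edge from every old location to $\iota$. All new edges reset all clocks.

Suppose that $\sigma$ survives in $\game$. In $\iota$, let $\pone$ always propose its edge, and then start $\sigma$ anew. A restart is not late, because $\sigma$ also allows the delay move of the same length. A play with infinitely many restarts diverges. Any other play eventually follows $\sigma$, or stays in $\iota$ with no accepted step. So $\pone$ survives in $\game'$.

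Suppose that $\pone$ does not survive in $\game$, and take a strategy in $\game'$ whose outcomes are live. By accepting all proposals, $\ptwo$ forces the play out of $\iota$. Some continuation inside $\game$ has a late step, after which $\ptwo$ restarts at once. Repeating this gives a divergent outcome with infinitely many windows that are not good in some dimension.
\end{proof}

\subparagraph{Gadgets.}
Every edge below has its own action. A \emph{shared} edge is a pair of identical edges, one for each player. Unless stated otherwise, locations have priority $1$ in all dimensions, and edges have no guard and no reset. All dimensions use the same size $\lambda$. We use two facts without further mention.
\begin{itemize}
\item If $\pone$ survives and a location has an invariant that bounds $x$, then $\ptwo$ can make $\pone$ propose an edge, by accepting all its delay moves. If that edge is shared, $\ptwo$ can override it with any shared edge enabled at the same instant.
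\item Overrides by delay moves do not harm $\pone$. It proposes the same edge for the same instant again. If this goes on forever, no further step is accepted.
\end{itemize}

The location $\safe$ has priority $0$ in all dimensions, no invariant and no edge. There, $\pone$ survives by always proposing $(1,\bot)$.

For a dimension $i$ and $0\leq K\leq\lambda$, the location $\test_i(K)$ has priority $1$ in dimension $i$ only. It has invariant $x\leq\lambda-K$ and an edge of $\pone$ to $\safe$ with guard $x=\lambda-K$. From this location with $x=0$, player $\pone$ survives if and only if the age in dimension $i$ is less than $K$.

A \emph{renewal gadget} has a dimension $i$, a bound $M$, a \emph{challenge} location and an \emph{exit} location. It consists of three locations $r_1,r_2,r_3$ with invariant $x\leq M$ and is entered at $r_1$. The location $r_3$ has priority $0$ in dimension $i$. Player $\pone$ has an edge from $r_1$ to $r_2$. Shared edges lead from $r_2$ to $r_3$ and from $r_3$ to the exit. Player $\ptwo$ has an edge from $r_2$ to the challenge location that resets $x$. When $\pone$ leaves $r_1$ at $x=t$, player $\ptwo$ can force either of the following without any delay:
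\begin{itemize}
\item the challenge location is entered, with $x=0$ and the current ages;
\item the exit is entered, with $x=t$, age $0$ in dimension $i$, and any other age unchanged.
\end{itemize}
Conversely, by proposing the shared edges with delay $0$, player $\pone$ ensures that one of these happens without any delay, unless $\ptwo$ stalls forever.

\begin{figure}[t]
\centering
\caption{The gadget for a sum gate $g_1+g_2-M$. The first four locations have invariant $x\leq M$, and priorities are written above them. If the gadget is entered with age $z$ and $r_1$ is left at $x=t$, then $\loc{g_1}$ is reached with age $z+t$, or $\loc{g_2}$ with age $M-t$.}\label{fig:sum}
\begin{tikzpicture}[node distance=2.7cm, initial text=, scale=0.85, every node/.style={transform shape}]
\node[state, initial, label=above:$1$] (a) {$r_1$};
\node[state, right of=a, label=above:$1$] (b) {$r_2$};
\node[state, right of=b, label=above:$0$] (c) {$r_3$};
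\node[state, right of=c, label=above:$1$] (d) {exit};
\node[state, dashed, right of=d, node distance=3.4cm] (e) {$\loc{g_2}$};
\node[state, dashed, below of=b, node distance=1.9cm] (f) {$\loc{g_1}$};
\path[->] (a) edge node[above] {$\pone$} (b)
          (b) edge node[above] {shared} (c)
          (c) edge node[above] {shared} (d)
          (d) edge node[above] {$\pone$, $x=M$} node[below] {$x:=0$} (e)
          (b) edge node[right] {$\ptwo$, $x:=0$} (f);
\end{tikzpicture}
\end{figure}

\subparagraph{One window.}
For an integer $M$, an \emph{$M$-circuit} is an acyclic circuit over the reals with one input gate $\inp$ and an output gate $\out$. Its other gates are integer constants, minima, maxima, and \emph{sum gates} $g_1+g_2-M$. We write $g(\xi)$ for the value of gate $g$ on input $\xi$. No gate can negate its argument. The next lemma gets around this by carrying $\xi+w$ and $\xi-w$ together, and folding them as in~\cite{FIS20}.

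\begin{lemma}\label{lem:circuit}
Let $\Phi$ be a non-empty conjunction of non-empty clauses over variables $y_1,\dots,y_n$. Let $R=2^n$ and $M=8R$. One can build in polynomial time an $M$-circuit with constants in $(0,10R]$, whose output is a sum gate with a constant first argument, such that the following hold.
\begin{enumerate}[(i)]
\item If $\out(\xi)\geq\xi$ for some real $\xi$, then $\Phi$ is satisfiable.
\item If $\Phi$ is satisfiable, there is $\xi$ with $\out(\xi)\geq\xi$ at which all gates have values in $(0,10R]$ and all second arguments of sum gates have values in $(0,M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For an integer $e$, we write $g+e$ for the sum gate whose first argument is the constant $M+e$ and whose second argument is $g$. Define gates
\begin{align*}
a_1&=(\inp+\inp-M)+2R, & b_1&=6R,\\
a_{i+1}&=\max(a_i,b_i)-2^{n-i}, & b_{i+1}&=\min(a_i,b_i)+2^{n-i}\qquad(1\leq i<n).
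\end{align*}
Let $w_1=\xi-6R$ and $w_{i+1}=|w_i|-2^{n-i}$. By induction, $a_i(\xi)=\xi+w_i$ and $b_i(\xi)=\xi-w_i$. Associate $a_i$ with the literal $y_i$, and $b_i$ with $\neg y_i$. Let $\out$ be the minimum over the clauses of the maximum over their literals, minus $1$.

(i) Make $y_i$ true exactly when $w_i>0$. The gate of a false literal has value at most $\xi$. If some clause were false, we would have $\out(\xi)\leq\xi-1$.

(ii) Take a satisfying assignment. Put $w_n=\pm1$ and, going backwards, $w_i=\pm(w_{i+1}+2^{n-i})$, with the sign $+$ exactly when $y_i$ is true. By induction, $w_i$ is an odd integer with $|w_i|<2^{n-i+1}$, and it is positive exactly when $y_i$ is true. These are the numbers obtained from $\xi=6R+w_1$. The gate of a true literal has value at least $\xi+1$, so $\out(\xi)\geq\xi$. Finally, $\xi\in(5R,7R)$, so $2\xi-M\in(2R,6R)$ and all $a_i(\xi)$ and $b_i(\xi)$ lie in $(4R,8R)$. Hence every non-constant gate has a value in $(0,M)$, and no second argument is a constant gate.
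\end{proof}

\begin{lemma}\label{lem:nphard}
With one clock, one dimension and priorities in $\{0,1\}$, realizability of the direct timed window objective is \textsf{NP}-hard.
\end{lemma}
\begin{proof}
Take the circuit of Lemma~\ref{lem:circuit} and let $\lambda=10R$. Each gate $g$ gets a location $\loc g$, which is always entered with $x=0$. The initial location is $\loc\inp$.
\begin{itemize}
\item For a constant $K$, the location is $\test_1(K)$.
\item For a maximum, it has invariant $x\leq0$ and an edge of $\pone$ to each argument.
\item For a minimum, it has invariant $x\leq0$ and a shared edge to each argument.
\item For the input, it has invariant $x\leq0$ and an edge of $\pone$ to $\loc\out$.
\item For a sum gate $g_1+g_2-M$, it is the entry of a renewal gadget with bound $M$ and challenge location $\loc{g_1}$. The exit has invariant $x\leq M$ and an edge of $\pone$ to $\loc{g_2}$, with guard $x=M$, that resets $x$ (Figure~\ref{fig:sum}).
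\end{itemize}

Suppose that $\pone$ survives from the start. Let $S_g$ be the set of ages with which it survives from $\loc g$ and $x=0$. Then $0\in S_\inp\subseteq[0,\lambda)$. Let $\xi=\sup S_\inp$. We show by induction on the circuit that $z\in S_g$ implies $z\leq g(\xi)$. This is clear for the input and for constants. At a maximum, $z\in S_{g'}$ for some argument $g'$, and at a minimum this holds for every argument. At a sum gate, $\ptwo$ can make $\pone$ leave $r_1$, say at $x=t$. Its two options then give $z+t\in S_{g_1}$ and $M-t\in S_{g_2}$. Adding the two induction hypotheses yields $z+M\leq g_1(\xi)+g_2(\xi)$, as required. Since $S_\inp\subseteq S_\out$, we get $\xi\leq\out(\xi)$. So $\Phi$ is satisfiable.

Suppose that $\Phi$ is satisfiable, and take $\xi$ from Lemma~\ref{lem:circuit}(ii). Player $\pone$ maintains $z<g(\xi)$ on entering each $\loc g$. This holds initially, and it is preserved at the input because $\xi\leq\out(\xi)$. At a maximum, $\pone$ picks a largest argument. At a minimum, any argument preserves the inequality. At a constant, $\pone$ passes the test. At a sum gate, it leaves $r_1$ at a value $t$ with
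\[M-g_2(\xi)<t<\min\{M,\;g_1(\xi)-z\}.\]
Such a $t$ exists because $g_2(\xi)>0$ and $z<g(\xi)$, and it is positive because $g_2(\xi)<M$. Then $z+t<g_1(\xi)$ and $M-t<g_2(\xi)$. All gate values are at most $\lambda$, so no step is late.

It remains to check liveness. Consider an outcome with infinitely many accepted steps. If it reaches $\safe$, it diverges. Otherwise it takes infinitely many edges and never enters a test. The circuit is acyclic, so the play crosses the gadget of $\out$ infinitely often. The challenge location of this gadget is a test, so each crossing takes $M$ time units, and the play diverges.
\end{proof}

\subparagraph{Two windows.}
A \emph{countdown game} has a finite set $S$, transitions $T\subseteq S\times\IN_{>0}\times S$, and an initial position $(s_0,R)$, with all numbers in binary. From a position $(s,r)$ with $r>0$, the first player picks a weight $e\leq r$ of some transition from $s$. The second player picks a transition $(s,e,s')$, and the game continues from $(s',r-e)$. The first player wins if the counter reaches $0$, and loses if it is stuck before that. Deciding the winner is \textsf{EXPTIME}-complete~\cite{JSL08}. We may assume that $R\geq1$ and that all weights are at most $R$.

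The age of one window can only enforce an upper bound on the counter. A second window supplies the lower bound.

\begin{lemma}\label{lem:exphard}
With priorities in $\{0,1\}$, realizability of the direct objective is \textsf{EXPTIME}-hard for one clock and two dimensions, and for two clocks and one dimension.
\end{lemma}
\begin{proof}
\textbf{One clock, two dimensions.} Let $\lambda=4R$. We represent a counter value $r$ by ages close to $(2R+r,\,2R-r)$. Using guards and invariants, the game first makes $\pone$ spend exactly $2R$ time units in a location with priorities $(1,0)$, and then exactly $R$ in one with priorities $(1,1)$. It enters $\loc{s_0}$ with $x=0$ and ages $(3R,R)$.

For $s\in S$, the location $\loc s$ has invariant $x\leq0$. From there, $\pone$ can move to a location $\mathsf{stop}$, which has invariant $x\leq0$ and shared edges to $\test_1(2R+1)$ and $\test_2(2R+1)$. For each weight $e$ of a transition from $s$, it can instead start a \emph{round}. A round consists of three parts, each leading to the next:
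\begin{enumerate}
\item a renewal gadget for dimension $1$, with bound $3R$ and challenge location $\test_1(3R+e)$;
\item a renewal gadget for dimension $2$, with bound $3R$ and challenge location $\test_2(3R-e)$;
\item a location with invariant $x\leq3R$ and, for each $(s,e,s')\in T$, a shared edge to $\loc{s'}$ with guard $x=3R$ that resets $x$.
\end{enumerate}
Suppose that a round starts with ages $(z_1,z_2)$ and that the two renewals occur at $x=t_1$ and $x=t_2$. The tests are passed exactly when
\begin{equation}\label{eq:round}
z_1+t_1<3R+e\qquad\text{and}\qquad z_2+t_2<3R-e.
\end{equation}
If neither is invoked, the next round starts with ages $(3R-t_1,\,3R-t_2)$.

Suppose that $\pone$ survives. Let $\ptwo$ force each renewal without delay, never challenge, and choose the transitions in any way. Let $r$ be $R$ minus the sum of the weights chosen so far. Since $\ptwo$ could have challenged, \eqref{eq:round} holds in every round. By induction, $z_1\geq2R+r$ and $z_2\geq2R-r$ at each $\loc s$. As $r$ decreases in each round and $z_2<\lambda$, player $\pone$ must eventually stop. It must then be able to pass both tests, so $-1<r<1$, that is, $r=0$. Its choices of weights therefore form a winning strategy of the countdown game.

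Conversely, let $\pone$ follow a winning strategy of the countdown game, which lasts at most $R$ rounds. Let $\eta_j=j/(R+1)$. After $j$ rounds, $\pone$ keeps the ages equal to $(2R+r+\eta_j,\,2R-r+\eta_j)$. In the next round, with weight $e$ and $r'=r-e$, it chooses
\[t_1=R-r'-\eta_{j+1},\qquad t_2=R+r'-\eta_{j+1}.\]
Since $0\leq r'\leq R-1$, we have $0<t_1\leq t_2\leq3R$. Since $\eta_j<\eta_{j+1}$, both inequalities in~\eqref{eq:round} hold. The new ages have the required form, and all ages stay below $4R$. When $r=0$, player $\pone$ stops and passes either test. Every outcome reaches $\safe$ or is stalled by $\ptwo$, so it is live.

\textbf{Two clocks, one dimension.} This is the usual encoding~\cite{JSL08,JT07}. A second clock $y$ is never reset, and the game starts in $\loc{s_0}$. The location $\loc s$ has invariant $x\leq0$ and an edge of $\pone$ to $\safe$ with guard $y=R$. For each weight $e$ of a transition from $s$, it also has an edge of $\pone$ to a location with invariant $x\leq e$. From there, for each $(s,e,s')\in T$, a shared edge with guard $x=e$ resets $x$ and leads to $\loc{s'}$. Let $\lambda=R+1$. The initial window stays open until $\safe$ is reached, which is possible only when the chosen weights sum to $R$. So $\pone$ survives exactly when the first player wins the countdown game.
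\end{proof}

\subsection{Wrap-up}

\begin{theorem}\label{thm:complexity}
Fix a positive number of clocks and a positive number of dimensions, and write constants and window sizes in binary. The realizability problem for (direct) timed window parity objectives is \textsf{NP}-complete if both numbers are $1$, and \textsf{EXPTIME}-complete otherwise. The lower bounds hold with priorities in $\{0,1\}$ and one common window size.
\end{theorem}
\begin{proof}
Membership in \textsf{NP} is Lemma~\ref{lem:np}. Membership in \textsf{EXPTIME}, for any numbers of clocks and dimensions, is proved in~\cite{MRS21}. Hardness follows from Lemmas~\ref{lem:nphard} and~\ref{lem:exphard} for the direct variant, and then from Lemma~\ref{lem:restart} for the other. Further clocks can be given trivial constraints, and further dimensions the constant priority $0$.
\end{proof}

\begin{theorem}\label{thm:approximation}
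Consider a one-clock timed game, one priority function, and either variant of the objective. Given a rational $\varepsilon\in(0,1]$, one can decide whether $\pone$ wins for some window size and, if so, compute a winning size that is at most $1+\varepsilon$ times the least one. The running time is polynomial in the input size and $1/\varepsilon$.
\end{theorem}
\begin{proof}
Call a size \emph{rejected} if the algorithm of Lemma~\ref{lem:gap} concludes that it is losing. If the size $\Lambda$ of Lemma~\ref{lem:constants}(d) is rejected, no size is winning. Otherwise, regard $0$ as rejected. By binary search in $[0,\Lambda]$, find $\lambda$ such that $\lambda-1$ is rejected and $\lambda$ is not. This takes polynomially many calls. Winning is monotone in the window size, so the least winning size is at least $\lambda$. The size $\lfloor(1+\varepsilon)\lambda\rfloor$ is winning.
\end{proof}

For one clock and one priority function, it is thus easy to tell whether some deadline can be met, and to find the best one up to any fixed relative error. Deciding whether a given deadline can be met is \textsf{NP}-complete, whereas the underlying parity objective lies in $\mathsf{NP}\cap\mathsf{coNP}$ by Proposition~\ref{prop:parity}. Our one-clock lower bounds rely on the environment choosing between two threats. We have not determined the complexity when the environment has no edges, nor whether Theorem~\ref{thm:approximation} extends to two dimensions.

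\end{document}
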